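# A cost-independent tolerance function for the multiobjective set covering problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Weerasena and Wiecek approximate a weak Pareto point of the multiobjective set covering problem (MOSCP) with a tolerance that grows without bound with the spread of the costs and of the weights. In this paper, this dependence is removed. Let every set contain at most $\Delta$ items, let every item lie in at most $f$ sets, and let $d$ bound the effective number of objectives of a set, which never exceeds the number $p$ of objectives. For fixed $\epsilon>0$ and sufficiently large $\Delta d$, a deterministic polynomial-time algorithm solves the weighted-max-ordering problem within an explicit factor $(1+\epsilon)\rho_f(\ln\Delta,\ln d)$. With weights matched to a weak Pareto point, the factor holds in every objective. It improves the leading constant of earlier rounding bounds for some logarithmic values of $f$. When $f$ and $p$ are unrestricted, it is asymptotically optimal unless P = NP. For $m$ items and at most $m$ objectives, the approximation threshold is shown to be $e\ln m$. For fixed $p$ and every $\Delta$, the whole Pareto set is represented within $(1+\epsilon)(1+1/2+\dots+1/\Delta)$.

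**Keywords** Approximation algorithm · Tolerance function · Set covering · Max-ordering · Local lemma · Hardness of approximation

## 1 Introduction

The Pareto set of a multiobjective combinatorial optimization problem may be exponentially large, and even one of its points may be NP-hard to compute. It is therefore natural to look for solutions that come within a known factor of a Pareto point in all objectives at once. Papadimitriou and Yannakakis [17] study approximations of this kind, and Vanderpooten et al. [23] describe their quality by tolerance functions. This paper asks how small the tolerance can be for the multiobjective set covering problem (MOSCP).

In the MOSCP, $m$ items are to be covered by sets, each carrying $p$ costs. Let $\Delta$ bound the size of a set, and let $f$ bound the frequency of an item, that is, the number of sets containing it. For one objective, Chvátal [5] obtains the factor $H_\Delta=1+1/2+\dots+1/\Delta$ and Hochbaum [12] obtains the factor $f$. Saket and Sviridenko [20] interpolate between these with the factor $(f-1)(1-\Delta^{-1/(f-1)})+1$. The leading terms $\ln m$ and $\ln\Delta$ cannot be improved unless P = NP [6,7,15,22].

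For several objectives, Weerasena and Wiecek [24] give a greedy algorithm that takes a weight vector $\lambda$. Their main theorem bounds its factor by

$$\frac{(1+\ln m)\,\delta}{\lambda_{\min}},\qquad \delta=\max_{k\ne q}\lambda_k\left\lceil c^k_{\max}/c^q_{\min}\right\rceil, \tag{1.1}$$

where $c^q_{\min}$ and $c^q_{\max}$ are the extreme costs in objective $q$. For fixed $p$, the scalarization results of Glaßer et al. [8] and Bazgan et al. [1] give the factor $(1+\epsilon)pH_\Delta$. Srinivasan [21] rounds covering programs with several objectives, in polynomial time when $p$ is constant.

The closest work is that of Chen et al. [4]. Their randomized rounding increases expected costs by a factor $\ln\Delta+O(\ln\ln\Delta)$ and satisfies Chernoff upper-tail bounds in each objective. After oversized sets are removed, a union bound gives the factor $(1+o(1))\rho_\infty(\ln\Delta,\ln p)$, where $\rho_\infty(L,P)$ is the root $t\ge L$ of

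$$t\ln(t/L)-t+L=P.$$

To our knowledge, this factor and $f$ are the best available for the general MOSCP with many objectives. For assignment constraints, Harris and Srinivasan [10] obtain bounds in terms of the column sums of the cost matrix rather than $p$. On the negative side, the result of Kasperski et al. [13] on representatives selection excludes the factor $\log^{1-\epsilon}p$ unless NP has quasi-polynomial algorithms.

We go beyond these results in three ways.

1. We give a deterministic algorithm with factor $(1+\epsilon)\rho_f(\ln\Delta,\ln d)$ for sufficiently large $\Delta d$ (Theorems 1 and 2). The function $\rho_f$ never exceeds $\min\{f,\rho_\infty\}$, and $d$ can always be taken at most $p$. For $p=\Delta$ and $f\approx3\ln\Delta$, the leading constant drops from $e$ to less than $2.04$. The output also satisfies (1.1).
2. For fixed $p$, we obtain the factor $(1+\epsilon)H_\Delta$ for every $\Delta$ (Theorem 3). We also construct weight vectors that yield a representation of the Pareto set, a task left open in [24].
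3. For unrestricted frequency, we prove matching NP-hardness, both in terms of $(\Delta,d)$ and in terms of $m$ when $p\le m^\gamma$ (Theorem 4).

Section 2 contains the notation and the probabilistic tool we use. The algorithms are developed in Sect. 3 and the lower bounds in Sect. 4. Open questions are collected in Sect. 5.

## 2 Problem formulation

Let $S_1,\dots,S_n$ be subsets, not necessarily distinct, whose union is $E=\{e_1,\dots,e_m\}$. Let $A$ be the item–set incidence matrix. The covers are the elements of $X=\{x\in\{0,1\}^n:Ax\ge\mathbf 1\}$. Given rational costs $c_j^q>0$ for $q=1,\dots,p$, the MOSCP is

$$\min_{x\in X}\ z(x)=(z_1(x),\dots,z_p(x)),\qquad z_q(x)=\sum_{j=1}^n c_j^qx_j. \tag{2.1}$$

### 2.1 Preliminaries and basic definitions

Inequalities between vectors are componentwise. A cover is *weakly efficient* if no cover is strictly cheaper in every objective. Its cost vector is then a *weak Pareto point*.

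We use the deterministic Lovász Local Lemma of Chandrasekaran et al. [3] in the following form.

**Proposition 1** *Fix $\epsilon\in(0,1)$. Let $\xi_1,\dots,\xi_n$ be independent binary random variables. Consider polynomially many events $B$, each determined by the variables in a nonempty index set $V(B)$, whose probabilities conditioned on any partial assignment are computable in polynomial time. Suppose that weights $y_B\in(0,1/2]$ satisfy*

$$\Pr[B]\le\Big(y_B\prod_{B'\ne B:\ V(B')\cap V(B)\neq\emptyset}(1-y_{B'})\Big)^{1+\epsilon}\quad\text{for all }B.$$

*Then an assignment avoiding all the events can be found in deterministic polynomial time.*

Since $1-y\ge e^{-2y}$ on $[0,1/2]$, the condition on the weights holds if, for some $\sigma\le1/2$,

$$\sum_{B:\,j\in V(B)}y_B\le\sigma\quad\text{for all }j, \tag{2.2}$$

$$\Pr[B]\le\big(y_Be^{-2\sigma|V(B)|}\big)^{1+\epsilon}\quad\text{for all }B. \tag{2.3}$$

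### 2.2 Finding efficient solutions of the MOSCP

#### 2.2.1 Exact method

For a rational vector $\lambda>0$, the weighted-max-ordering problem is

$$Z_\lambda^*=\min_{x\in X}Z_\lambda(x),\qquad Z_\lambda(x)=\max_q\lambda_qz_q(x). \tag{2.4}$$

We say that $\lambda$ is *matched* to a cover $x$ if $\lambda_qz_q(x)$ does not depend on $q$. A cover is weakly efficient exactly when it solves (2.4) for its matched weights.

**Definition 1** Let $w_j=\max_q\lambda_qc_j^q$. The *effective number of objectives* is

$$d(\lambda)=\max_j\frac1{w_j}\sum_{q=1}^p\lambda_qc_j^q\in[1,p].$$

Throughout, $\Delta\ge2$, $f\ge1$ and $d\ge1$ are integer upper bounds on the set sizes, the frequencies and $d(\lambda)$, respectively.

#### 2.2.2 Approximation

**Definition 2** ([23,24]) A *tolerance function* is an order-preserving map $t$ with $t(y)\ge y$ on $z(X)$. A subset of $z(X)$ is a *$t$-representation* of the Pareto set if, for every Pareto point $y$, it contains a vector that is at most $t(y)$.

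Our tolerance functions have the form $t(y)=\rho y$. As in [24, Corollary 2], each weak Pareto point is reached through a suitable weight vector. The next example shows that a cost-independent componentwise bound cannot hold against every optimal solution of (2.4) for arbitrary weights.

*Example 1* Take one item, two sets with cost vectors $(1,R)$ and $(R,1)$, where $R>1$, and $\lambda=(1,1)$. Either set alone solves (2.4). Every cover exceeds one of these two solutions by a factor of at least $R$ in some objective.

## 3 Approximating a Pareto point of the MOSCP

We first define the factor and the sampling rule behind it. We then present and analyze the algorithm.

### 3.1 The tolerance factor

**Definition 3** For $L>0$ and $P\ge0$, let

$$\psi_f(L,\theta)=f\ln\!\big(1+(1-e^{-L/f})(e^\theta-1)\big),\qquad \rho_f(L,P)=\inf_{\theta>0}\frac{P+\psi_f(L,\theta)}{\theta}. \tag{3.1}$$

For $f=\infty$, use $\psi_\infty(L,\theta)=L(e^\theta-1)$.

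Write $I(L,t)=t\ln(t/L)-t+L$, with $I(L,0)=L$. Minimizing over $\theta$ shows that $\rho_\infty(L,P)$ is the root $t\ge L$ of $I(L,t)=P$. The function $\rho_\infty$ is homogeneous of degree one, and the choice $\theta=1$ gives $\rho_\infty(L,P)\le P+2L$.

*Example 2* We have $\rho_\infty(L,L)=eL$. If $f=3L$, the choice $e^\theta=5$ gives $\rho_f(L,L)<2.04L$, whereas $\min\{f,\rho_\infty(L,L)\}=eL$.

**Lemma 1** *Let $\nu=f(1-e^{-L/f})$, with $\nu=L$ for $f=\infty$.*

*(a) The function $\rho_f$ is nondecreasing in both arguments, and $\rho_f(rL,rP)\le r\rho_f(L,P)$ for $r\ge1$. Moreover,*

$$\nu\le\rho_f(L,P)\le\min\{f,\rho_\infty(\nu,P)\}\le\rho_\infty(L,P).$$

*(b) Let $L\ge\ln2$, $s=L+P$ and $0\le\ell\le2\ln^2s$. As $s\to\infty$, uniformly in the other parameters including $f$,*

$$\rho_f(L+\ell,P+\ell)\le(1+o(1))\,\rho_f(L,P).$$

*Proof* (a) As a function of $L$, $\psi_f$ is increasing, concave and zero at $L=0$. This gives the first two claims. As a function of $\theta$, it is the logarithmic moment generating function of a binomial variable with $f$ trials and mean $\nu$, or of a Poisson variable if $f=\infty$. Hence $\nu\theta\le\psi_f\le\min\{f\theta,\nu(e^\theta-1)\}$. Together with $\nu\le L$, this gives the displayed bounds.

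(b) It suffices to treat the increase of each argument separately.

**Case 1** $P$ is increased. If $P\ge\sqrt s$, then $\ell=o(P)$ and the scaling inequality in (a) applies. Otherwise $L\ge s-\sqrt s$ and $P+\ell\le2\sqrt s$. If $f\le s^{3/4}$, then $\nu=(1-o(1))f$, and the bounds $\nu\le\rho_f\le f$ suffice. If $f>s^{3/4}$, then $\nu\ge(1-1/e)\min\{f,L\}\ge s^{3/4}/2$, so

$$\rho_f(L,P+\ell)\le\rho_\infty(\nu,2\sqrt s)=(1+o(1))\nu.$$

**Case 2** $L$ is increased. If $L\ge\ln^3s$, then $\ell=o(L)$ and scaling applies again. Otherwise $P\ge s/2$, and $\theta=\frac12\ln s$ gives $\rho_f(L,P)\le3P/\ln s$. The infimum in (3.1) may therefore be restricted to $\theta\ge\frac14\ln s$. Put $r=1+\ell/L=O(\ln^2s)$. From $1-e^{-ru}\le r(1-e^{-u})$ we obtain

$$\psi_f(rL,\theta-\ln r)\le\psi_f(L,\theta),$$

which also holds for $f=\infty$. Since $\theta/(\theta-\ln r)=1+o(1)$, the claim follows. □

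### 3.2 Exponential selection

Selecting sets with probabilities proportional to their fractional values leads to Poisson tail bounds. We instead let the probability grow exponentially with the fractional value, which leads to the binomial expression (3.1). Nonlinear rounding functions have been used for other purposes, for example in [9].

**Lemma 2** *Let $k\in\mathbb R^n_{\ge0}$, $K,\theta>0$ and $\beta>1$ satisfy $K\ln\beta\ge\psi_f(L,\theta)$. Let $\xi_j$ be independent binary variables with means*

$$g_j=\min\Big\{1,\frac{\beta^{k_j}-1}{e^\theta-1}\Big\}. \tag{3.2}$$

*(a) If $|V|\le f$ and $\sum_{j\in V}k_j\ge K$, then $\Pr[\xi_j=0\text{ for all }j\in V]\le e^{-L}$.*

*(b) For $v\in[0,1]^n$, we have $\mathbb E\,e^{\theta v\cdot\xi}\le\beta^{v\cdot k}$. Also, $g_j\le k_j(\ln\beta)/\theta$.*

*Proof* (a) We may assume that $g_j<1$ on $V$. Pad $V$ to $f$ indices with terms $k_j=g_j=0$. The function $u\mapsto(\beta^u-1)/(e^\theta-1)$ is convex and increasing, so

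$$\frac1f\sum_{j\in V}g_j\ge\frac{\beta^{K/f}-1}{e^\theta-1}\ge1-e^{-L/f}.$$

The arithmetic–geometric mean inequality now gives $\prod_{j\in V}(1-g_j)\le e^{-L}$.

(b) By (3.2), $\mathbb E e^{\theta\xi_j}\le\beta^{k_j}$. Jensen's inequality gives $\mathbb E e^{\theta v_j\xi_j}\le\beta^{v_jk_j}$ and $e^{\theta g_j}\le\beta^{k_j}$. Independence completes the proof. □

From here to the end of Sect. 3.3, $1/\epsilon\ge4$ is a fixed integer, and constants in $O(\cdot)$ may depend on it. Call a number *regular* if it is zero or if, for some integer $h\ge0$, it lies in $(2^{-h-1},2^{-h}]$ and is a multiple of $\epsilon2^{-h-1}$. Rounding a number in $(0,1]$ up to a regular number multiplies it by at most $1+\epsilon$. Halving preserves regularity.

A set may have small costs in very many objectives. The next lemma controls these costs by grouping them according to magnitude, following Harvey [11].

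**Lemma 3** *Let $D\ge3$, $M=2^{h_0}$ and a rational $\gamma\in(0,1]$ satisfy $\gamma^2M\ge25\ln(DM)$, and put $\sigma=M^{-2}$. Let $W$ be a matrix with regular entries in $[0,1/M]$ and column sums at most $D$. Let $\xi_j$ be independent binary variables with means $g_j$. There are weighted events, at most $n$ per row, that satisfy (2.3) and have total weight at most $\sigma/3$ at each variable. If none of them occurs, then every row $r$ satisfies*

$$|(W(\xi-g))_r|\le\gamma\,\big(1+(W\mathbf 1)_r\big). \tag{3.3}$$

*Proof* For a row $r$ and an integer $h\ge h_0$, let $V=\{j:2^{-h-1}<W_{rj}\le2^{-h}\}$ and $u_h=2(h-h_0)+\gamma^2M/2$. If $V\ne\emptyset$, introduce the event $B$ that

$$\Big|\sum_{j\in V}W_{rj}(\xi_j-g_j)\Big|>2^{-h-1}\big(\gamma|V|+u_h/\gamma\big),$$

with weight $y_B=\sigma2^{-h-1}/(3D)$. For $j\in V$ we have $y_B\le\sigma W_{rj}/(3D)$, so the weights at $j$ sum to at most $\sigma/3$.

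Hoeffding's inequality gives

$$\Pr[B]\le2\exp\Big(-\frac{(\gamma|V|+u_h/\gamma)^2}{2|V|}\Big)\le2e^{-u_h}e^{-\gamma^2|V|/2}.$$

We have $\gamma^2/2\ge4\sigma$ and

$$\ln(2/y_B^2)=\ln72+2\ln(DM^3)+2(h-h_0)\ln2\le11\ln(DM)+2(h-h_0)\le u_h.$$

Hence $\Pr[B]\le(y_Be^{-2\sigma|V|})^2$, which implies (2.3).

If no event occurs, summing over $h$ bounds the deviation in row $r$ by

$$\gamma(W\mathbf 1)_r+\frac{2+\gamma^2M/2}{\gamma M}\le\gamma(W\mathbf 1)_r+\gamma.\qquad\square$$

### 3.3 Algorithm

The algorithm solves a linear relaxation and rounds the solution in two stages. Procedure 1 reduces the denominators to $O(\ln D)$, where $D=\Delta+2d$. It uses successive halving as in [14], and the idea of reducing the support before the final rounding appears in [21]. Procedure 2 then applies exponential selection.

---
**Algorithm 1** Approximation algorithm for the MOSCP

1. *Input:* the instance, $\lambda$, $\epsilon$, $\Delta$, $f$, $d$.
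2. For each $u\in\{w_1,\dots,w_n\}$, minimize $T$ over $x\in[0,1]^n$ subject to $Ax\ge\mathbf 1$, $T\ge u$, $\lambda_qz_q(x)\le T$ for all $q$, and $x_j=0$ whenever $w_j>u$. Keep a solution $(T,x)$ with the least $T$.
3. Delete the sets with $w_j>T$. Let $C_{qj}$ be $\lambda_qc_j^q/T$ rounded up to a regular number.
4. Call Procedure 1 to obtain $(k,K)$, and then Procedure 2 to obtain $\xi$.
5. Run Chvátal's algorithm on the original sets with scalar costs $w_j$ to obtain $x^g$.
6. *Return* the vector $\bar x\in\{\xi,x^g\}$ with the smaller value of $Z_\lambda$.
---

An optimal solution of (2.4) is feasible in Step 2, with $T=Z_\lambda^*$, when $u$ is the largest $w_j$ that it uses. Therefore

$$T\le Z_\lambda^*,\qquad 0\le C_{qj}\le1,\qquad Cx\le(1+\epsilon)\mathbf 1,\qquad\sum_qC_{qj}\le2d. \tag{3.4}$$

Let $G$ be the matrix formed by the rows of $A$ and $C$. Its column sums are at most $D$.

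For each power of two $M$, let $\gamma_M$ be a rational number between $5\sqrt{\ln(DM)/M}$ and twice this value. The sum of $\gamma_M$ over the powers of two $M>M_0$ is $O(\sqrt{\ln(DM_0)/M_0})$. We fix a power of two $M_0=O(\ln D)$ for which this sum is at most $\epsilon/8$.

---
**Procedure 1** Halving

1. Let $M$ be the least power of two with $M\ge\max\{M_0,n/\epsilon\}$, and set $k_j=\lceil Mx_j\rceil$.
2. **While** $M>M_0$:
   - Let $W$ consist of the columns of $G/M$ with $k_j$ odd. Using Lemma 3 with $g_j=1/2$ and $\gamma=\gamma_M$, and Proposition 1, find $\xi$ satisfying (3.3).
   - Replace each odd $k_j$ by $(k_j-1)/2+\xi_j$, each even $k_j$ by $k_j/2$, and $M$ by $M/2$.
3. *Return* $k$ and $K=\lceil(1-\epsilon/2)M_0\rceil$.
---

**Lemma 4** *Procedure 1 returns $K=O(\ln D)$ and an integer vector $k$ with $0\le k_j\le2K$, $Ak\ge K\mathbf 1$ and $Ck\le(1+4\epsilon)K\mathbf 1$.*

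*Proof* Let $\Phi_r=1+(Gk)_r/M$. Initially $\Phi_r\ge2$ for the rows of $A$, and $\Phi_r\le2+2\epsilon$ for the rows of $C$. One iteration changes $\Phi_r$ by $2(W(\xi-g))_r$. Since $W\mathbf 1\le Gk/M$, inequality (3.3) bounds the absolute value of this change by $2\gamma_M\Phi_r$.

Over all iterations, $\Phi_r$ is thus multiplied by a number between $1-\epsilon/4$ and $e^{\epsilon/4}\le1+\epsilon/3$. At termination,

$$Ak\ge(1-\epsilon/2)M_0\mathbf 1,\qquad Ck\le(1+3\epsilon)M_0\mathbf 1.$$

The bounds on $Ak$ and $Ck$ follow because $Ak$ is integral and $1+3\epsilon\le(1+4\epsilon)(1-\epsilon/2)$. Finally, every iteration preserves $0\le k_j\le M$, and $M_0\le 2K$. □

For the second stage, put $\gamma=\epsilon/(3K)$ and let $M$ be the least power of two with $\gamma^2M\ge25\ln(DM)$. Then $4K\le M=O(\ln^3D)$. Define

$$\ell=\ln(6eM^3),\quad L'=(1+\epsilon)(\ln\Delta+\ell),\quad P'=(1+\epsilon)(\ln d+\ell),\quad\rho'=\rho_f(L',P').$$

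By (3.1) and continuity, there are rational numbers $e^\theta>1$, $\beta>1$, $a$ and $b$ such that

$$\theta a\ge K\ln\beta\ge\psi_f(L',\theta),\qquad\theta b\ge P',\qquad a+b\le\rho'+\epsilon. \tag{3.5}$$

---
**Procedure 2** Selection

1. Delete the sets with $k_j=0$, and define $g_j$ by (3.2).
2. Write $C=W+W'$, where $W$ keeps the entries at most $1/M$ and $W'$ keeps the others.
3. For each item $e_i$, choose an inclusion-minimal $V_i\subseteq\{j:e_i\in S_j\}$ with $\sum_{j\in V_i}k_j\ge K$.
4. Using Proposition 1, *return* an assignment $\xi$ that avoids:
   - (i) the events of Lemma 3 for $W$;
   - (ii) for each item $e_i$, the event that $\xi_j=0$ for all $j\in V_i$;
   - (iii) for each nonzero row $q$ of $W'$, the event that $(W'\xi)_q>a(W'k)_q/K+b$.
---

**Lemma 5** *The events of Procedure 2 admit weights satisfying (2.2) and (2.3). The resulting $\xi$ is a cover with $C\xi\le\big((1+4\epsilon)\rho'+3\epsilon\big)\mathbf 1$.*

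*Proof* Take $\sigma=M^{-2}$. The events (i) are handled by Lemma 3.

Give each event (ii) the weight $\sigma/(3\Delta)$. These weights sum to at most $\sigma/3$ at each variable. Since $|V_i|\le K$, we have $2\sigma|V_i|\le1$, and hence $y_Be^{-2\sigma|V_i|}\ge e^{-\ell}/\Delta$. By Lemma 2(a), the event has probability at most $e^{-L'}=(e^{-\ell}/\Delta)^{1+\epsilon}$.

Give each event (iii) the weight $\sigma/(6dM)$. A column of $W'$ has at most $2dM$ nonzero entries, so these weights also sum to at most $\sigma/3$ at each variable. Since all remaining $k_j$ are at least one, $C\mathbf 1\le Ck\le2K\mathbf 1$. A row of $W'$ therefore has at most $2KM$ nonzero entries. This gives $2\sigma|V(B)|\le4K/M\le1$, and hence $y_Be^{-2\sigma|V(B)|}\ge e^{-\ell}/d$. By Lemma 2(b), Markov's inequality and (3.5), the event has probability at most $e^{-P'}=(e^{-\ell}/d)^{1+\epsilon}$.

Thus (2.2) and (2.3) hold. Avoiding (ii) makes $\xi$ a cover. Lemma 2(b) gives $g_j\le ak_j/K$, so avoiding (i) yields

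$$(W\xi)_q\le a(Wk)_q/K+\gamma(1+2K)\le a(Wk)_q/K+\epsilon.$$

Adding the bound from (iii), we get $(C\xi)_q\le(1+4\epsilon)a+b+\epsilon$. The claim follows from (3.5). □

We can now state the main result. Its second part shows that the guarantee (1.1) is retained.

**Theorem 1** *Let $\bar x$ be returned by Algorithm 1, and let $x^*$ be an optimal solution of (2.4).*

*(a) If $\Delta d$ exceeds a constant depending only on $\epsilon$, then*

$$Z_\lambda(\bar x)\le(1+15\epsilon)\,\rho_f(\ln\Delta,\ln d)\,Z_\lambda(x^*).$$

*(b) For all $\Delta$ and $d$, we have $z(\bar x)\le\kappa H_m\,z(x^*)$, where $\kappa=\max_{j,q}w_j/(\lambda_qc_j^q)$. For $p\ge2$, this factor is at most (1.1).*

*Proof* (a) Let $s=\ln(\Delta d)$ and $\rho=\rho_f(\ln\Delta,\ln d)$. Since $D\le2\Delta d$, we have $\ell=O(\ln s)$. For large $s$, Lemma 1 gives

$$\rho'\le(1+\epsilon)\,\rho_f(\ln\Delta+\ell,\ln d+\ell)\le(1+\epsilon)^2\rho.$$

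Also $\rho\ge f(1-2^{-1/f})\ge1/2$. By Lemma 5,

$$Z_\lambda(\bar x)\le Z_\lambda(\xi)\le\big((1+4\epsilon)(1+\epsilon)^2+6\epsilon\big)\rho T\le(1+15\epsilon)\rho T,$$

and $T\le Z_\lambda(x^*)$ by (3.4).

(b) Chvátal's theorem [5] gives $w\cdot x^g\le H_m\,w\cdot x^*$. Hence, for every $q$,

$$\lambda_qz_q(\bar x)\le Z_\lambda(x^g)\le w\cdot x^g\le H_m\,w\cdot x^*\le\kappa H_m\lambda_qz_q(x^*).$$

For $p\ge2$, we have $\kappa=\max_{j,\,k\ne q}\lambda_kc_j^k/(\lambda_qc_j^q)\le\delta/\lambda_{\min}$. Finally, $H_m\le1+\ln m$. □

**Corollary 1** *Let $x$ be a weakly efficient cover, and run Algorithm 1 with weights matched to $x$. Under the condition of Theorem 1(a), $z(\bar x)\le t(z(x))$ for the tolerance function*

$$t(y)=(1+15\epsilon)\,\rho_f(\ln\Delta,\ln d)\,y.$$

*With $d=p$, this function depends on neither the costs nor the weights.*

*Proof* For matched weights, $Z_\lambda^*=\lambda_qz_q(x)$ for every $q$. Apply Theorem 1(a). □

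**Theorem 2** *For fixed $\epsilon$, Algorithm 1 is deterministic and runs in time polynomial in the input size and in $\Delta$, $f$ and $d$.*

*Proof* The algorithm solves $n$ linear programs and uses Proposition 1 $O(\log(2n))$ times, each time with polynomially many events.

Every event is determined by a weighted sum of binary variables. The coefficients are multiples of $\epsilon2^{-h-1}$ not exceeding $2^{-h}$ in Lemma 3, equal to one in (ii), and multiples of $\epsilon/M$ not exceeding one in (iii). Each sum thus has polynomially many possible values, and its conditional distribution is computed exactly by dynamic programming.

It remains to find the numbers in (3.5). For $\theta<1/(2f)$, the quotient defining $\rho'$ exceeds $2f\ge2\rho'$. Since $\psi_f/\theta$ is nondecreasing, going beyond $\theta=4P'/\epsilon$ lowers the quotient by at most $\epsilon/4$. Between these endpoints its derivative is polynomially bounded, because $0\le\partial\psi_f/\partial\theta\le f$. A grid search followed by rational approximation gives (3.5) with numbers of polynomial length. As $k_j\le2K$, the $g_j$ are also rationals of polynomial length. □

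### 3.4 A fixed number of objectives

Theorem 1(a) does not apply when both $\Delta$ and $p$ are small. For fixed $p$, we use a different, greedy method. Like the method of [24], it assigns vector prices to the items. Our prices come from a fractional cover, and each set is chosen to keep the total cost close to the total price.

**Lemma 6** *Let $C\in[0,\omega]^{p\times n}$ with $\omega\le1$, and let $x\ge0$ satisfy $Ax\ge\mathbf 1$ and $Cx\le\mathbf 1$. Put $\eta=\min\{1,\Delta\omega\}$. In polynomial time one can find a cover $\bar x$ with*

$$C\bar x\le H_\Delta Cx+3\sqrt{p\eta H_\Delta}\,\mathbf 1.$$

*Proof* Let $C_j$ be column $j$ of $C$, and let $U$ be the set of uncovered items. For $e_i\in U$ and for each set $S_j$ meeting $U$, define

$$\varphi_i=\frac1{(Ax)_i}\sum_{j:\,e_i\in S_j}\frac{x_jC_j}{|S_j\cap U|},\qquad r_j=C_j-\sum_{e_i\in S_j\cap U}\varphi_i.$$

Summing over the sets that meet $U$ gives $\sum_jx_jr_j=0$, and at least one of these $x_j$ is positive. Let $v$ be the sum of the vectors $r_j$ selected in earlier steps. Some set meeting $U$ then satisfies $v\cdot r_j\le0$. Select it, freeze the prices $\varphi_i$ of the newly covered items, and repeat.

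At termination, $C\bar x=\Pi+v$, where $\Pi$ is the sum of the frozen prices. When the $l$th from last item of $S_j$ is covered, $|S_j\cap U|\ge l$. Since $(Ax)_i\ge1$, it follows as in [5] that $\Pi\le H_\Delta Cx$.

At every step, $\varphi_i\le\omega\mathbf 1$ and $\sum_{e_i\in U}\varphi_i\le Cx\le\mathbf 1$. Hence $\|r_j\|_\infty\le\eta$. The selection rule gives

$$\|v\|_2^2\le\sum_{\text{selected }j}\|r_j\|_2^2\le\eta\big(\|C\bar x\|_1+\|\Pi\|_1\big)\le\eta\big(2pH_\Delta+\sqrt p\,\|v\|_2\big).$$

Therefore $\|v\|_2\le\eta\sqrt p+\sqrt{2p\eta H_\Delta}\le3\sqrt{p\eta H_\Delta}$. □

**Theorem 3** *For fixed $p$ and $\epsilon>0$, a deterministic polynomial-time algorithm finds a cover $\bar x$ with $Z_\lambda(\bar x)\le(1+\epsilon)H_\Delta Z_\lambda^*$, for every $\Delta$ and $\lambda$.*

*Proof* Assume $\epsilon\le1$. Since $w_j\le Z_\lambda^*\le nw_j$ for some $j$, we can try polynomially many values of $T$, one of which lies in $[Z_\lambda^*,(1+\epsilon)Z_\lambda^*]$. For this value, put $C_{qj}=\lambda_qc_j^q/T$.

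Let $\omega=1$ if $H_\Delta\ge p/\epsilon^2$, and let $\omega=\epsilon^2/(p\Delta)$ otherwise. In both cases $\sqrt{p\eta H_\Delta}\le\epsilon H_\Delta$, and $1/\omega$ is bounded in terms of $p$ and $\epsilon$.

Call a set *heavy* if its column has an entry above $\omega$. An optimal cover has at most $p/\omega$ heavy sets, so their incidence vector $y$ can be guessed by enumeration, as in [18]. Delete all heavy sets and the items covered by $y$. For the correct guess, the remaining instance has a fractional cover $x$ with $Cx\le\mathbf 1-Cy$. Lemma 6 then completes $y$ to a cover of cost at most

$$Cy+H_\Delta(\mathbf 1-Cy)+3\epsilon H_\Delta\mathbf 1\le(1+3\epsilon)H_\Delta\mathbf 1.$$

Return the best cover found, and rescale $\epsilon$. □

**Corollary 2** *For fixed $p$ and $\epsilon>0$, a $t$-representation of the Pareto set with $t(y)=(1+\epsilon)H_\Delta y$ can be computed in polynomial time. If $\Delta p$ is sufficiently large in terms of $\epsilon$, then $H_\Delta$ may be replaced by $\rho_f(\ln\Delta,\ln p)$.*

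*Proof* We use the geometric grid of [17]. Let $y_q$ range over the numbers $c^q_{\min}(1+\epsilon)^i$, $i\ge0$, up to the first one exceeding $\sum_jc_j^q$. There are polynomially many vectors $y$. For each of them, use the weights $\lambda_q=1/y_q$ in Theorem 3, or in Algorithm 1 with $d=p$.

Every cover $x$ satisfies $z(x)\le y\le(1+\epsilon)z(x)$ for some grid vector $y$. For that vector, $Z_\lambda^*\le1$. An algorithm with factor $\rho$ therefore returns $\bar x$ with $z(\bar x)\le\rho y\le(1+\epsilon)\rho z(x)$. Rescale $\epsilon$. □

## 4 Limits of approximation

We now show that $\rho_\infty$ cannot be improved. The reduction follows the set covering reductions of Feige [7] and Moshkovitz [15]. The additional ingredient is a family of objectives that forces a large deviation on every cover. Auxiliary symbols from Sect. 3 are reused with new meanings, and constants in $O(\cdot)$ are absolute in Lemmas 7 and 8.

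A *label cover* instance consists of a bipartite multigraph without isolated vertices, a left alphabet $\Sigma'$, a right alphabet $\Sigma$, and a map $\pi_u:\Sigma'\to\Sigma$ for each edge $u$. A labeling satisfies $u$ if $\pi_u$ sends the label of its left end to the label of its right end. The *value* is the largest fraction of edges satisfied by a labeling.

**Proposition 2** *(a) There is a constant $c$ such that, for every fixed $\eta\in(0,1/2)$, it is NP-hard to distinguish value $1$ from value less than $\eta$ when all degrees and alphabet sizes are at most $\eta^{-c}$.*

*(b) For instances of size $N$ with alphabets of size at most $N$, it is NP-hard to distinguish value $1$ from value at most $(\ln N)^{-3}$.*

Part (a) is parallel repetition [19] applied to the bounded-occurrence formulas of [7]. Part (b) follows from [6, Corollary 1.4].

The next lemma adapts the splitter construction of Naor et al. [16]. We write $[D]=\{1,\dots,D\}$.

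**Lemma 7** *Let $D\ge2$ and $R\ge1$ be integers. Let $\mu\ge1$ and $t\ge0$ be multiples of $R$, and suppose that $k=D\mu$ satisfies $t\le k\le|\Sigma|$. There is a family $\mathcal F_t$ of maps $\Sigma\to[D]$ such that every partial map defined on exactly $k$ labels agrees with some member in exactly $t$ places, and*

$$|\mathcal F_t|\le|\Sigma|^2(kD)^{O(R)}\exp\Big(I(\mu,t)+\frac{(t-\mu)^2}{k-\mu}\Big).$$

*It can be constructed in time polynomial in this bound and in $(k^2D)^{k/R}$.*

*Proof* Put $\Theta=t\ln\frac t\mu+(k-t)\ln\frac{k-t}{k-\mu}$, with $0\ln0=0$. From $\ln(1+u)\le u$ we get $\Theta\le I(\mu,t)+(t-\mu)^2/(k-\mu)$.

There are at most $(k^2D)^{k/R}$ partial maps from $[k^2]$ to $[D]$ defined on $k/R$ points. By the standard entropy bound for binomial probabilities, a uniformly random map agrees with a given one in exactly $t/R$ places with probability at least $\zeta=e^{-\Theta/R}/(k+1)$. By conditional expectations, we can repeatedly find a map that does so for a fraction $\zeta$ of the partial maps not yet served. This produces a family $\mathcal G$ of size at most $1+k\ln(k^2D)/\zeta$ that serves them all.

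Universal hashing [2] provides at most $4|\Sigma|^2k^4$ maps $h:\Sigma\to[k^2]$ under which two distinct labels collide with probability at most $k^{-2}$. For any $k$ labels, some $h$ is thus injective on them.

A member of $\mathcal F_t$ is specified by such an $h$, a partition of $[k^2]$ into $R$ intervals, and one member of $\mathcal G$ for each interval. It applies $h$ and then the map chosen for the relevant interval. There are at most $4|\Sigma|^2k^4k^{2R}|\mathcal G|^R$ members.

Given a partial map on $k$ labels, choose $h$ injective on them and intervals containing $k/R$ images each. In every interval, choose a map with exactly $t/R$ agreements. □

**Lemma 8** *Let $D\ge2$, and let $\mu\le t\le D\mu$ be positive multiples of $R$. Consider a label cover instance with at most $N$ vertices and maximum degree $g$. For some*

$$1\le\Gamma\le(g|\Sigma|)^{O(1)}(Dt)^{O(R)}e^{2t^2/(D\mu)},$$

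*there is a covering instance with nonnegative integer costs and the following properties.*

*(a) If the value is $1$, some cover has $z(x)=\mathbf 1$. If the value is less than $1/(2D^2t^2)$, every cover has $\max_qz_q(x)\ge t$.*

*(b) Every set has at most $\Gamma e^\mu$ items, and exactly one item if $\mu=1$. It has nonzero cost in at least one and at most $\Gamma e^{I(\mu,t)}$ objectives. There are at most $N\Gamma e^\mu$ items and $N\Gamma e^{I(\mu,t)}$ objectives.*

*The construction takes time polynomial in the input size, these bounds, and $(k^2D)^{k/R}$, where $k=D\mu$.*

*Proof* Add unused labels so that $|\Sigma|\ge k$. Choose a prime $r$ between $\max\{D,g\}$ and twice this number. For a right vertex $b$ of degree $g_b$, choose a map $\chi$ from $\mathbb F_r$ to the edges at $b$ with at most $2r/g_b$ preimages per edge. Each pair $(y_0,y_1)\in\mathbb F_r^2$ defines a *star*

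$$Q=(u_1,\dots,u_D),\qquad u_i=\chi(y_0+iy_1).$$

In a random star at $b$, two distinct positions hold a prescribed ordered pair of edges with probability at most $4/g_b^2$.

There is one set for each pair $(a,\alpha)$ of a left vertex and a label in $\Sigma'$. For a star $Q$ and a map $F:\Sigma\to[D]$, let

$$n_{Q,F}(a,\alpha)=\big|\{i:\ a\text{ is the left end of }u_i,\ F(\pi_{u_i}(\alpha))=i\}\big|.$$

The items and objectives are as follows.

- Each left vertex $a$ gives an item contained in the sets $(a,\alpha)$, and an objective that counts the selected sets $(a,\alpha)$.
- If $\mu>1$, each pair $(Q,F)$ with $F\in\mathcal F_0$ gives an item, contained in the sets with $n_{Q,F}>0$.
- Each pair $(Q,F)$ with $F\in\mathcal F_t$ gives an objective with costs $n_{Q,F}$.

A left vertex meets at most $gr^2$ stars, and there are at most $Nr^2$ stars. Thus (b) and the time bound follow from Lemma 7.

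Suppose that the value is $1$, and select the sets given by a labeling that satisfies all edges. If $Q$ is a star at a vertex labeled $\beta$, then $n_{Q,F}$ sums over the selected sets to $|\{i:F(\beta)=i\}|=1$. Hence all items are covered and all objectives equal one.

Now suppose that the value is less than $1/(2D^2t^2)$ and that some cover has all objectives below $t$. The list $\Lambda_a$ of labels selected at $a$ is nonempty and has fewer than $t$ elements. For an edge $u$ with left end $a$, put $\Lambda_u=\pi_u(\Lambda_a)$.

Independently, label each $a$ by a random element of $\Lambda_a$, and each $b$ by a random element of $\Lambda_{u'}$ for a random edge $u'$ at $b$. An edge $u$ at $b$ is satisfied with probability at least $t^{-2}\Pr_{u'}[\Lambda_u\cap\Lambda_{u'}\ne\emptyset]$. Consequently, at some $b$, the lists of two independent random edges intersect with probability less than $1/(2D^2)$. Since $\binom D2\cdot4/(2D^2)<1$, some star $Q$ at $b$ has pairwise disjoint lists.

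Define a partial map $\phi$ by $\phi(\beta)=i$ for $\beta\in\Lambda_{u_i}$. We claim that its domain has at least $k$ labels. For $\mu=1$, this holds because the $D$ lists are nonempty. For $\mu>1$, a smaller domain could be extended to $k$ labels. Some $F\in\mathcal F_0$ would then agree with $\phi$ nowhere, and the item $(Q,F)$ would be uncovered.

It follows that some $F\in\mathcal F_t$ agrees with $\phi$ on at least $t$ labels. Each of these labels gives a different pair of a position and a selected set counted by $n_{Q,F}$. The objective $(Q,F)$ is therefore at least $t$, a contradiction. □

**Theorem 4** *Let $\epsilon\in(0,1)$, and place no restriction on the frequency.*

*(a) Fix integers $\Delta\ge2$ and $d\ge1$ with $\Delta d$ sufficiently large in terms of $\epsilon$. On instances with sets of size at most $\Delta$, $d(\lambda)\le d$ and arbitrary $p\ge1$, it is NP-hard to approximate (2.4) within $(1-\epsilon)\rho_\infty(\ln\Delta,\ln d)$.*

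*(b) Fix $\gamma>0$. On instances with $p\le m^\gamma$, it is NP-hard to approximate (2.4) within $(1-\epsilon)\rho_\infty(1,\gamma)\ln m$.*

*Proof* We use $\lambda=\mathbf 1$. To make the costs of Lemma 8 positive, add $\epsilon/(np)$ to each of them. The gap remains at least $t/(1+\epsilon)$, and $d(\mathbf 1)\le\Gamma e^{I(\mu,t)}+1$. It suffices to prove both statements with $O(\epsilon)$ in place of $\epsilon$.

(a) Let $L=\ln\Delta$, $P=\ln d$, $s=L+P$ and $\ell=\ln^2s$. If $P<\ell$, then $\rho_\infty(L,P)=(1+o(1))L$. The claim then follows from Trevisan's theorem [22] that single-objective set covering is NP-hard to approximate within $\ln\Delta-O(\ln\ln\Delta)$.

Otherwise, put

$$\mu=\max\{1,\lfloor L-\ell\rfloor\},\qquad t=\lfloor\rho_\infty(\mu,P-\ell)\rfloor,\qquad D=t^2+1,\qquad R=1.$$

Then $\mu\le t=O(s)$ and $I(\mu,t)\le P-\ell$. Apply Lemma 8 to the instances of Proposition 2(a) with $\eta=1/(2D^2t^2)$. We obtain $\Gamma=s^{O(1)}$, so $2\Gamma\le e^\ell$ for large $s$. Hence the sets have size at most $\Delta$, and $d(\mathbf 1)\le d$.

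Lemma 1(b), applied at $(\mu,P-\ell)$ with increment $\ell+1$, gives $\rho_\infty(L,P)\le(1+o(1))(t+1)$. Since $L\ge\ln2$, the root $\rho_\infty(L,P)$ tends to infinity with $s$. Thus $t\ge(1-o(1))\rho_\infty(L,P)$.

(b) Start from Proposition 2(b). Let $m=N^c$ for a large integer constant $c$, and put

$$L=\ln m,\qquad R=\lceil L^{1/2}\rceil,\qquad D=\lceil L^{1/4}\rceil.$$

Let $\mu$ be the largest multiple of $R$ not exceeding $(1-\epsilon)L$. Let $t$ be the largest multiple of $R$ not exceeding $\rho_\infty(1,\gamma)\mu$. For large $N$,

$$\mu\le t\le D\mu,\qquad I(\mu,t)\le\gamma\mu,\qquad 2D^2t^2=O(L^{5/2})<(\ln N)^3.$$

Moreover, $\ln(N\Gamma)\le c_0\ln N+o(L)$ for an absolute constant $c_0$. Choose $c$ so that this is at most $\epsilon\min\{1,\gamma\}L$ for large $N$. Lemma 8 then gives at most $m$ items and at most $m^\gamma$ objectives. Duplicate items until there are exactly $m$.

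The reduction takes polynomial time because $(k^2D)^{k/R}=\exp(O(L^{3/4}\ln L))\le m$. Finally, $t\ge(1-\epsilon-o(1))\rho_\infty(1,\gamma)\ln m$. □

In the positive instances, the intended cover has the same cost in every objective. The weights $\lambda=\mathbf 1$ are therefore matched to it, so the lower bounds also apply to tolerance functions of the kind in Corollary 1.

## 5 Discussion

Theorems 1, 2 and 4 determine the leading term of the best polynomial-time tolerance for the MOSCP in terms of $\Delta$ and $d$, assuming P ≠ NP. They also show that the threshold for $p\le m^\gamma$ is $c\ln m$, where $c>1$ solves $c\ln c-c+1=\gamma$. In particular, allowing as many objectives as items raises the single-objective threshold $\ln m$ to $e\ln m$. By Theorem 3, a fixed number of objectives leaves Chvátal's factor intact up to $1+\epsilon$.

Two questions remain. First, the lower bounds do not restrict the frequency, and we have not shown that $\rho_f$ is optimal for finite $f$. Second, the exponents of the running times grow with $1/\epsilon$, and in Sect. 3.4 also with $p$. We have made no computational study, and it would be useful to obtain the same guarantees with practical running times.
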